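# Near-optimal Regret Bounds for Adversarial Pricing with Unknown Buyer Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts one price to each of $T$ adversarially chosen buyers and learns only whether it is accepted. The minimax regret is $\tilde\Theta(T^{2/3})$. If the buyers are i.i.d. and have only $K$ distinct unknown valuations, it drops to $\tilde O(\sqrt{KT})$. Cesa-Bianchi, Cesari and Perchet (2019) asked whether this rate survives without the i.i.d. assumption. We show that it does, with high probability, against a non-oblivious adversary and without knowledge of $K$. The proof is a reduction to per-action regret in sleeping bandits, with intervals of prices as arms. We then let the unknown valuations depend on a context. With $K$ unknown linear types in dimension $d$ and $C$ arbitrary outliers, the regret to the best linear pricing policy is $\tilde O(\sqrt{KdT}+(CdT)^{1/3})$. Lower bounds show that both terms are tight up to logarithmic factors.

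## 1 INTRODUCTION

Posted pricing is a basic model of learning from limited feedback, with applications in retail, advertising and contract design. In each round a seller names a price, and a buyer accepts if the price is at most their private valuation. For arbitrary valuations, the optimal regret to the best fixed price is $\tilde\Theta(T^{2/3})$ (Kleinberg and Leighton, 2003). Many markets, however, consist of a few types of buyers. If their $K$ valuations were known, the seller could treat them as the arms of a bandit and obtain $O(\sqrt{KT})$ regret. Usually they are unknown, and the mix of types changes over time.

Cesa-Bianchi et al. (2019) studied pricing with $K$ unknown valuations. For i.i.d. buyers, they proved an $\Omega(\sqrt{KT})$ lower bound and matched it up to logarithmic factors and a term depending on the locations of the valuations. Bacchiocchi et al. (2025) removed that term and covered linear contracts, again in a stochastic model. For nonstochastic buyers, Cesa-Bianchi et al. (2019) obtained $O(\sqrt T)$ regret with two valuations, one of them known. They left open whether $\sqrt{KT}$ is attainable when all valuations are unknown.

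The closest adversarial result is the zooming algorithm of Podimata and Slivkins (2021). Its regret depends on the set of prices that are nearly optimal on some prefix of the rounds. With few valuations, this set is small provided that the optimal average revenue of every prefix is bounded away from zero. In general it is not small. If the first $T/2$ buyers have valuation $0$, then every price is optimal on that prefix, and their bound is $\tilde O(T^{2/3})$ already for $K=2$. Dai et al. (2026) and Zuo (2026) instead enrich the feedback, using menus that test several prices on one buyer. We keep a single price per buyer.

A similar gap exists when valuations depend on a context. Lykouris et al. (2025) obtain $\tilde O(K\sqrt{dT})$ regret for $K$ unknown linear types that arrive i.i.d. For adversarial buyers, the best bound we know of is $\tilde O(d^{1/3}T^{2/3})$ against linear policies (Xu and Wang, 2022), which does not improve when there are few types.

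The stochastic algorithms for finitely many valuations search for drops in the demand and discard regions that show none. An adversary can send buyers to a region after it has been discarded. Our approach comes from Nguyen and Mehta (2024). They showed that in sleeping bandits, the regret to each arm over its active rounds depends on the number of *active* arms, and only logarithmically on the total number. This holds for adaptively chosen active sets, so the learner may choose them. We keep a partition of all prices active in every round and refine it only where necessary.

### Overview of Main Results and Techniques

**Table 1:** Regret bounds for posted pricing, with logarithmic factors omitted.

| Algorithm | Buyers | Benchmark | Regret |
|---|---|---|---|
| Kleinberg and Leighton (2003) | adversarial | fixed price | $T^{2/3}$ |
| Bacchiocchi et al. (2025) | i.i.d., $K$ unknown valuations | fixed price | $\sqrt{KT}$ |
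| Cesa-Bianchi et al. (2019) | adversarial, two valuations, one known | fixed price | $\sqrt T$ |
| Lykouris et al. (2025) | i.i.d., $K$ unknown linear types | best price per context | $K\sqrt{dT}$ |
| Xu and Wang (2022) | adversarial | linear policy | $d^{1/3}T^{2/3}$ |
| SB-Price (this work) | adversarial, $K$ unknown valuations | fixed price | $\sqrt{KT}$ |
| SE-Price (this work) | adversarial, $K$ unknown linear types, $C$ outliers | linear policy | $\sqrt{KdT}+(CdT)^{1/3}$ |

Our upper bounds hold with high probability, and neither algorithm is told $K$ or $C$. Proofs are deferred to the appendix.

- Section 3 answers the question of Cesa-Bianchi et al. (2019) up to logarithmic factors. To play an interval, we randomize between its left endpoint and a price beyond its right endpoint. If no valuation lies between these two prices, this earns at least as much in expectation as any price in the interval. The same coin flip tests whether a valuation does lie there.
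- Section 4 competes with $M$ sleeping experts when the types belong to a class of $L$ candidates. A second set of sleeping weights learns where to refine the partition. The regret is $\tilde O(\sqrt{KT\ln(M+L)})$, with additional terms for approximation error and outliers.
- Section 5 proves matching lower bounds, which hold even when the types are known.

## 2 PRELIMINARIES

The horizon $T\ge2$ is known. In round $t$, a possibly non-oblivious adversary chooses a hidden nonincreasing *demand curve* $D_t:[0,\infty)\to[0,1]$ that vanishes above $1$. The seller posts $p_t\geq 0$, observes $y_t\in[0,1]$ with conditional mean $D_t(p_t)$, and earns $p_ty_t$. A single buyer with valuation $v_t\in[0,1]$ corresponds to $D_t(p)=\mathbb 1\{p\le v_t\}$. A price above $1$ can be simulated by posting any price and recording $y_t=0$. The regret is
$$R=\sup_{p\in(0,1]}\sum_{t=1}^T\big(pD_t(p)-p_ty_t\big).$$

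A set $Z$ *supports* a curve $D$ if $D(x)=D(x')$ whenever $[x,x']\cap Z=\emptyset$. In particular, $\{v\}$ supports $\mathbb 1\{p\le v\}$.

**Remark 1.** The model includes linear contracts. A principal keeps a share $p$ of a random output in $[0,1]$, and an agent best-responds with one of $n$ costly actions. The expected output is nonincreasing in $p$ and changes at no more than $n-1$ points of $[0,1]$. If each agent has one of $k$ unknown types, then a set of at most $kn$ points supports all the curves.

**Notations.** Let $h=1+\lceil\log_2T\rceil$, so $2\le h\le T$. A *cell* is a dyadic interval $J=(x,x+w]\subseteq(0,1]$, where $w=2^{-j}$ and $x$ is a multiple of $w$. Cells of equal width form a *level*. We write $\mathbb E_t$ for the expectation given the past and the adversary's choices in round $t$.

**The sleeping update.** Suppose there are $M$ experts and, in round $t$, a set $\mathbb A_t$ of $A_t$ active arms. Let $I_{e,t}=1$ if expert $e$ is awake and $I_{e,t}=0$ otherwise. At least one expert is awake, and each awake expert points to an arm $J_{e,t}\in\mathbb A_t$.

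Every weight $q_e$ starts at $1$. Let $P_t(J)$ be the fraction of the awake weight that points to $J$. The learner draws $J_t\sim P_t$ and receives $r_t\in[0,2]$ with conditional mean $g_t(J_t)$, where $g_t:\mathbb A_t\to[0,2]$ is fixed before the draw. It then sets
$$\tilde\ell_t(J)=\frac{(1-r_t/2)\,\mathbb 1\{J_t=J\}}{P_t(J)+\eta},\qquad q_e\leftarrow q_e\exp\Big(\eta\big(P_t(J_t)\tilde\ell_t(J_t)-\tilde\ell_t(J_{e,t})\big)\Big)\tag{1}$$
for each awake $e$. The other weights do not change.

With one expert per arm, (1) is the SB-EXP3 algorithm of Nguyen and Mehta (2024). With a fixed set of arms, it is their SE-EXP4. The next lemma combines their two analyses, and we include a proof for completeness.

**Lemma 2.** *Let $\eta>0$ and $\Lambda\ge\ln M$. With probability at least $1-(M+1)e^{-\Lambda}$, for all experts $e$ and all $n$,*
$$\sum_{t\le n}I_{e,t}\big(g_t(J_{e,t})-r_t\big)\le\frac{4\Lambda}{\eta}+3\eta\sum_{t\le n}A_t+3\Lambda .$$

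## 3 NEAR-OPTIMAL REGRET WITH UNKNOWN VALUATIONS

Section 3.1 turns cells into arms. Section 3.2 decides which of them are active.

### 3.1 Probing a Cell

Each algorithm calls a cell *wide* if its width exceeds a threshold, and *narrow* otherwise. To *probe* $J_t=(x,x+w]$, the seller draws a uniform sign $\sigma_t\in\{-1,+1\}$ and posts
$$p_t=\begin{cases}x+2w&\text{if $J_t$ is wide and }\sigma_t=-1,\\ x&\text{otherwise.}\end{cases}$$
It records a *proxy reward* $r_t\in[0,2]$ and a *signal* $\xi_t\in[-1,1]$:
$$r_t=2(x+w)\,y_t\,\mathbb 1\{\sigma_t=+1\},\qquad \xi_t=\sigma_t\,y_t\,\mathbb 1\{J_t\text{ is wide}\}.$$
For $J=(x,x+w]$, define
$$g_t(J)=(x+w)D_t(x),\qquad \Delta_t(J)=\tfrac12\big(D_t(x)-D_t(x+2w)\big)\ge0 .$$

**Lemma 3.** *For every cell $J=(x,x+w]$ the following hold.*

1. *$\mathbb E_t[r_t\mid J_t=J]=g_t(J)\ge pD_t(p)$ for all $p\in J$.*
2. *If $J$ is wide, then $\mathbb E_t[\xi_t\mid J_t=J]=\Delta_t(J)$. Moreover, $r_t-p_ty_t=(x+2w)\xi_t$ whenever $J_t=J$.*
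3. *If $J$ is narrow, then $\mathbb E_t[r_t-p_ty_t\mid J_t=J]\le w$.*

By the first part, the proxy reward is optimistic for every price in the cell. Posting only the left endpoint would make this optimism cost up to $w$ per round, which forces a fine grid and $T^{2/3}$ regret. The second part shows that overshooting removes this cost. The excess of the proxy over the revenue is a multiple of the signal, and the signal has mean zero unless the demand drops in $[x,x+2w]$.

### 3.2 SB-EXP3 on a Growing Partition

Algorithm 1 splits a cell when its total signal is significantly positive. Cesa-Bianchi et al. (2019) also split intervals upon detecting a drop in the demand. Our test compares two prices by a coin flip within the same round, so it needs no stationarity.

> **Algorithm 1: SB-Price**
>
> Let $\Lambda=\ln(10T^2/\delta)$. A cell is wide if $w>T^{-1/2}$. The arms are the wide cells and their halves. Each arm has one expert, which is awake and points to it whenever it is active. Initially only $(0,1]$ is active, and $n_J=S_J=0$ for all $J$.
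>
> In each round $t$:
> 1. Let $\hat A$ be the smallest power of two with $\hat A\ge A_t$, and let $\eta=\sqrt{\Lambda/(\hat AT)}$. If $\hat A$ has changed, reset all weights to $1$.
> 2. Draw $J=J_t\sim P_t$, probe it, and apply (1).
> 3. Add $1$ to $n_J$ and $\xi_t$ to $S_J$.
> 4. If $J$ is wide and $S_J>\sqrt{2n_J\Lambda}$, deactivate $J$ and activate its two halves.

**Theorem 4.** *With probability at least $1-\delta$, Algorithm 1 satisfies the following for all $K\ge1$ simultaneously. If some set of $K$ points supports $D_1,\dots,D_T$, then at most $4Kh$ arms are active in any round, and*
$$R\le120\,h^{3/2}\sqrt{KT\ln(10T^2/\delta)} .$$

The adversary may choose the $K$ points during play. On the event of the theorem, each round takes $O(K\ln T)$ arithmetic operations. By Remark 1, the theorem also gives $\tilde O(\sqrt{knT})$ regret for linear contracts with adversarially arriving agents.

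**Analysis Sketch.** With high probability, a cell is split only if a valuation lies between its two prices. This happens at most $3K$ times per level. Any price $p$ belongs to at most $h$ arms, and their active rounds partition the horizon. Hence the proxy regret to $p$ is at most a sum of $h$ per-action regrets. Finally, the splitting rule caps the excess of proxy over revenue in a wide cell $J$ at $O(\sqrt{n_J\Lambda})$.

## 4 PRICING WITH ADVICE AND UNKNOWN TYPES

We now allow both the benchmark and the valuation of each type to vary with a context. There are $M$ sleeping experts and a set $\mathcal F$ of $L$ *candidate types*. Before round $t$, each awake expert $e$ announces a price $\pi_{e,t}\in(0,1]$, and each $f\in\mathcal F$ announces a valuation $z_{f,t}\in\mathbb R$. The adversary controls all announcements. The regret to expert $e$ is
$$R(e)=\sum_{t=1}^TI_{e,t}\big(\pi_{e,t}D_t(\pi_{e,t})-p_ty_t\big).$$

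**Definition 5.** The demand is *$(K,\epsilon,C)$-explained* if there are $f_1,\dots,f_K\in\mathcal F$ and decompositions $D_t=D_t'+D_t''$ into nonnegative nonincreasing functions such that

- $\bigcup_k[z_{f_k,t}-\epsilon,\,z_{f_k,t}+\epsilon]$ supports $D'_t$ for every $t$, and
- $\sum_tD_t''(0)\le C$.

For single buyers, this holds if all but $C$ of the valuations $v_t$ are within $\epsilon$ of one of $z_{f_1,t},\dots,z_{f_K,t}$.

### 4.1 Sleeping Weights on Experts and Types

Since valuations now move with the context, evidence about a fixed cell is of little use. Algorithm 2 attaches the evidence to candidate types instead. The *window* of $J=(x,x+w]$ is $J^+=[x-w,x+3w]$. A candidate is awake when its valuation falls in the window of the probed cell, and its weight then grows with the signal. This rule resembles the promotion step of Winnow (Littlestone, 1988). The partition is rebuilt from both sets of weights in every round.

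> **Algorithm 2: SE-Price**
>
> Let $\Lambda=\ln(4(M+L)T/\delta)$. Run episodes with $m=1,2,4,\dots$. At the start of an episode, set all weights $q_e$ and $u_f$ to $1$, set $S=0$, and let
> $$\lambda=\sqrt{mh\Lambda/T},\qquad\eta=\Lambda/(\lambda T),\qquad\kappa=\lambda/h .$$
> A cell is wide if $w>\lambda$. In each round $t$ of the episode:
> 1. Call a cell $J$ *heavy* if the experts with $\pi_{e,t}\in J$ hold more than $1/m$ of the awake $q$-weight, or if the candidates with $z_{f,t}\in J^+$ hold more than $1/m$ of the total $u$-weight.
> 2. Starting from $\{(0,1]\}$, repeatedly replace any wide heavy cell by its halves. The resulting partition is $\mathbb A_t$. Each awake expert points to the active cell that contains its price.
> 3. Draw $J_t\sim P_t$, probe it, and apply (1).
> 4. Multiply $u_f$ by $1+\kappa\xi_t$ for every $f$ with $z_{f,t}\in J_t^+$.
> 5. Add $\xi_t$ to $S$. End the episode if $S>16\lambda T$.

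**Theorem 6.** *With probability at least $1-\delta$, Algorithm 2 guarantees*
$$R(e)\le310\max\Big\{\sqrt{2KTh\Lambda},\ \ \epsilon T,\ \ (CTh^2\Lambda)^{1/3}\Big\}$$
*for every expert $e$ and all $K\ge1$ and $\epsilon,C\ge0$ such that the demand is $(K,\epsilon,C)$-explained.*

**Analysis Sketch.** At most $6mh$ cells are active in a round, so Lemma 2 bounds the proxy regret of an episode by $O(\lambda T)$. It remains to control the cost of optimism. With sums taken over the rounds of the episode so far, let
$$B=\sum_t\mathbb E_t[\xi_t],\qquad B_f=\sum_t\mathbb E_t\big[\xi_t\mathbb 1\{z_{f,t}\in J_t^+\}\big].$$
The key lemma is a per-action bound for the candidates: none of them accounts for much of $B$.

**Lemma 7.** *In an episode with $\lambda<1$, with probability at least $1-(L+1)e^{-\Lambda}$, at all times and for all $f\in\mathcal F$,*
$$B_f\le\frac{B+13\lambda T}{m}.$$

Apart from outliers, the $K$ true types together account for all of $B$. Once $m\ge2K$, these two facts force $B=O(\lambda T)$, and the doubling stops. The argument never requires the true types to be identified.

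### 4.2 Bounds for Fixed Prices and Linear Policies

Constant experts and constant candidates give a robust form of Theorem 4 with a smaller logarithmic factor.

**Corollary 8.** *For single buyers, there is a polynomial-time algorithm with the following guarantee, with probability at least $1-\delta$. If all but $C$ valuations are within $\epsilon$ of some $K$ points in $[0,1]$, then on every interval of rounds the regret to the best price for that interval is*
$$O\Big(\big(\sqrt{KT}+(CT)^{1/3}\big)\ln(T/\delta)+\epsilon T\Big).$$

In the *linear model*, $\Theta$ is the unit ball of a norm on $\mathbb R^d$. In round $t$, the adversary reveals a context $c_t$ of dual norm at most $1$ and chooses a hidden type $\theta_t\in\Theta$. The valuation is $v_t=\langle\theta_t,c_t\rangle\ge0$. A linear policy $\theta\in\Theta$ posts $\max\{\langle\theta,c_t\rangle,0\}$.

**Corollary 9.** *In the linear model, there is an algorithm with the following guarantee, with probability at least $1-\delta$. If $\theta_t$ takes at most $K$ distinct values outside some $C$ rounds, then the regret to the best linear policy is*
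$$\tilde O\big(\sqrt{KdT}+(CdT)^{1/3}\big).$$

Every sequence satisfies the condition with $K=1$ and $C=T$. Thus the same algorithm retains the $\tilde O(d^{1/3}T^{2/3})$ rate of Xu and Wang (2022). It enumerates a net of $\Theta$, so its running time is exponential in $d$.

## 5 MATCHING LOWER BOUNDS

We place the equal-revenue construction of Kleinberg and Leighton (2003) and Cesa-Bianchi et al. (2019) on an arbitrary separated set.

**Theorem 10.** *Let $m\ge2$, and let $x_1<\dots<x_m$ be points of $[1/2,1]$ with gaps at least $\sqrt{m/T}$. There are $m$ distributions on $\{0,x_1,\dots,x_m\}$ such that the following hold.*

1. *If $j$ is uniform in $\{1,\dots,m\}$ and the valuations are i.i.d. from the $j$-th distribution, then every algorithm has expected regret at least $\sqrt{mT}/64$ to the price $x_j$.*
2. *Each distribution puts mass at most $x_m-x_1+\sqrt{m/T}$ outside $\{0,x_m\}$.*

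**Corollary 11.** *Consider the linear model with the $\ell_\infty$ norm. Suppose that $d$ divides $T$ and $2\le m\le(T/(4d))^{1/3}$. Every algorithm has expected regret at least $\sqrt{mdT}/64$ on some instance with $m+1$ known types. This instance also consists of two types and, in expectation, at most $C=m^{3/2}\sqrt{dT}$ outliers.*

Here $\sqrt{mdT}=(CdT)^{1/3}$. Up to logarithmic factors, the first term of Corollary 9 is therefore tight for $3\le K\lesssim(T/d)^{1/3}$, and the second for $\sqrt{dT}\lesssim C\lesssim T$.

Without contexts, the bounds also match for individual sets of valuations.

**Corollary 12.** *Let $V\subseteq[1/2,1]$, and let $m$ be the largest integer such that $V$ contains $m$ points with gaps at least $\sqrt{m/T}$. Suppose $m\ge2$. For valuations in $V\cup\{0\}$, the algorithm of Corollary 8 has regret $O(\sqrt{mT}\ln(T/\delta))$ with probability at least $1-\delta$. Every algorithm has worst-case expected regret $\Omega(\sqrt{mT})$, even if it knows $V$ and the buyers are i.i.d.*

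## 6 CONCLUSION

We showed that a small number of buyer types permits $\tilde O(\sqrt T)$ regret even when the types are unknown and arrive adversarially. The algorithms treat the price grid as a set of sleeping arms under the learner's control. A single randomized probe makes wide cells cheap to play and reveals when they must be refined.

Two questions remain. For fixed prices, a factor of $\ln T$ separates Corollary 8 from the lower bound, and we do not know whether it can be removed. For linear types, we do not know whether Corollary 9 can be achieved in time polynomial in $d$.

## A PROOFS FOR SECTION 2

We use two standard facts throughout the appendix.

- **Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.
- **Maximal Azuma–Hoeffding inequality.** Let $\zeta_1,\dots,\zeta_T$ be adapted, with values in an interval of length $a$. With probability at least $1-e^{-\Lambda}$, all partial sums of $\zeta_t-\mathbb E_t\zeta_t$ are at most $a\sqrt{T\Lambda/2}$.

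Phases and episodes begin at stopping times. We apply these facts and Lemma 2 conditionally on the history at those times.

### A.1 Proof of Lemma 2

Let $\hat\ell_t=1-r_t/2$ and $\ell_t(J)=1-g_t(J)/2$. Also let
$$\bar\ell_t=P_t(J_t)\tilde\ell_t(J_t)=\hat\ell_t-\eta\tilde\ell_t(J_t).$$
Following Nguyen and Mehta (2024), we use the total weight of all experts, awake or asleep, as the potential. In round $t$ the awake weight is multiplied by
$$e^{\eta\bar\ell_t}\sum_{J\in\mathbb A_t}P_t(J)e^{-\eta\tilde\ell_t(J)}\le e^{\eta\bar\ell_t}\Big(1-\eta\bar\ell_t+\tfrac{\eta^2}{2}\tilde\ell_t(J_t)\Big)\le\exp\Big(\tfrac{\eta^2}{2}\tilde\ell_t(J_t)\Big).$$
The first step uses $e^{-s}\le1-s+s^2/2$ for $s\ge0$, and $P_t(J_t)\tilde\ell_t(J_t)\le1$.

The right-hand side is at least $1$ and the sleeping weight is unchanged, so the same factor bounds the growth of the potential. Each $q_e$ is at most the potential, which starts at $M$. Taking logarithms and substituting for $\bar\ell_t$ gives
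$$\sum_{t\le n}I_{e,t}\big(\hat\ell_t-\tilde\ell_t(J_{e,t})\big)\le\frac{\ln M}{\eta}+\frac{3\eta}{2}\sum_{t\le n}\tilde\ell_t(J_t).\tag{2}$$

Next we use the implicit exploration argument of Neu (2015). With $s=\eta\hat\ell_t/P_t(J_t)$, we have $\eta\tilde\ell_t(J_t)\le s/(1+s)\le\ln(1+s)$. So for any $\mathbb U_t\subseteq\mathbb A_t$ fixed before the draw,
$$\mathbb E_t\exp\Big(\eta\sum_{J\in\mathbb U_t}\tilde\ell_t(J)\Big)\le1+\eta\sum_{J\in\mathbb U_t}\ell_t(J).$$
By Ville's inequality, with probability at least $1-e^{-\Lambda}$,
$$\eta\sum_{t\le n}\sum_{J\in\mathbb U_t}\big(\tilde\ell_t(J)-\ell_t(J)\big)\le\Lambda\quad\text{for all }n.$$

Apply this once with $\mathbb U_t=\mathbb A_t$. Apply it also for each $e$, with $\mathbb U_t=\{J_{e,t}\}$ when $e$ is awake and $\mathbb U_t=\emptyset$ otherwise. Since $\ell_t\le1$, (2) becomes
$$\sum_{t\le n}I_{e,t}\big(\hat\ell_t-\ell_t(J_{e,t})\big)\le\frac{2\Lambda}{\eta}+\frac32\Big(\eta\sum_{t\le n}A_t+\Lambda\Big).$$
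Multiplying by $2$ proves the lemma. ∎

## B PROOFS FOR SECTION 3

### B.1 Proof of Lemma 3

With probability $1/2$ we have $\sigma_t=+1$, and the price is then $x$. Hence $r_t$ has mean $(x+w)D_t(x)$. For $p\in J$ we have $p\le x+w$ and $D_t(p)\le D_t(x)$. This proves the first part.

If $J$ is wide, then $\xi_t$ has mean $\frac12D_t(x)-\frac12D_t(x+2w)$. When $\sigma_t=+1$,
$$r_t-p_ty_t=2(x+w)y_t-xy_t=(x+2w)y_t .$$
When $\sigma_t=-1$, we have $r_t-p_ty_t=-(x+2w)y_t$. This proves the second part.

If $J$ is narrow, the revenue has mean $xD_t(x)$, so $r_t-p_ty_t$ has mean $wD_t(x)\le w$. ∎

### B.2 Proof of Theorem 4

There are fewer than $2\sqrt T$ wide cells and fewer than $4\sqrt T$ arms. The arms occupy at most $h$ levels. Call a maximal run of rounds with the same $\hat A$ a *phase*. Since $A_t$ is nondecreasing, there are at most $h$ phases.

**The good event.** We require three statements.

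(a) The conclusion of Lemma 2 holds in every phase.

(b) For every wide cell $J$, at all times, $S_J\le\sum_{t:J_t=J}\Delta_t(J)+\sqrt{2n_J\Lambda}$.

(c) $\sum_{t:J_t\text{ narrow}}(r_t-p_ty_t)\le4\sqrt{T\Lambda}$.

For (b), fix $n\in\{1,\dots,T\}$ and let $s=\sqrt{2\Lambda/n}$. By Lemma 3 and Hoeffding's lemma applied conditionally on $J_t$, the process
$$\exp\Big(s\Big(S_J-\sum_{t:J_t=J}\Delta_t(J)\Big)-\frac{s^2n_J}{2}\Big)$$
is a supermartingale. Ville's inequality gives (b) at all times with $n_J=n$.

For (c), each term lies in $[-1,2]$ and has conditional mean at most $T^{-1/2}$. The Azuma–Hoeffding inequality bounds the sum by $\sqrt T+3\sqrt{T\Lambda/2}\le4\sqrt{T\Lambda}$.

The total failure probability is at most $\big(h(4\sqrt T+1)+2T^{3/2}+1\big)e^{-\Lambda}\le\delta$. We now work on the good event.

**The number of arms.** Suppose a set $Z$ of $K$ points supports all the curves. By (b), a cell is split only if $\Delta_t(J)>0$ for some $t$. In that case $[x,x+2w]$ meets $Z$. A point lies in at most three such intervals per level, so there are at most $3Kh$ splits. Consequently $A_t\le4Kh$ for all $t$, and at most $7Kh$ cells are ever active.

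**The proxy regret.** We may assume $\Lambda\le T$, since otherwise the claimed bound exceeds $T$. By (a), the regret to any arm within a phase is at most
$$7\sqrt{\hat AT\Lambda}+3\Lambda\le10\sqrt{\hat AT\Lambda}.$$
The values of $\hat A$ are distinct powers of two below $8Kh$, so their square roots sum to at most $10\sqrt{Kh}$.

Fix $p\in(0,1]$. Exactly one arm containing $p$ is active in each round, and at most $h$ arms contain $p$. By Lemma 3,
$$\sum_t\big(pD_t(p)-r_t\big)\le\sum_{J\ni p}\ \sum_{t:J\in\mathbb A_t}\big(g_t(J)-r_t\big)\le100\,h\sqrt{KhT\Lambda}.\tag{3}$$

**The cost of optimism.** A wide cell is never probed after it crosses its threshold. Hence, if it was probed at all, $S_J\le\sqrt{2n_J\Lambda}+1\le3\sqrt{n_J\Lambda}$. Lemma 3, the bound $x+2w\le2$ and the Cauchy–Schwarz inequality give
$$\sum_{t:J_t\text{ wide}}(r_t-p_ty_t)\le6\sum_J\sqrt{n_J\Lambda}\le6\sqrt{7KhT\Lambda}\le16\sqrt{KhT\Lambda}.\tag{4}$$
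Adding (3), (4) and (c) completes the proof. ∎

## C PROOFS FOR SECTION 4

We use the identity $\lambda^2T=mh\Lambda$ and the following facts about Algorithm 2.

- **Fact 1.** Wide cells occupy at most $h$ levels, since $\lambda\ge T^{-1/2}$. A point lies in at most five windows per level.
- **Fact 2.** An active wide cell $J$ is not heavy. Hence $P_t(J)\le1/m$, and the candidates in $J^+$ hold at most $1/m$ of the $u$-weight.
- **Fact 3.** Each level has at most $(m-1)+(5m-1)$ heavy cells. Each replacement adds one cell to the partition, so $A_t\le6mh$.

### C.1 Proof of Lemma 7

Let $\xi_{f,t}=\xi_t\mathbb 1\{z_{f,t}\in J_t^+\}$, so that round $t$ multiplies $u_f$ by $1+\kappa\xi_{f,t}$. Since $\lambda<1$ and $h\geq 2$, we have $\kappa\le1/2$.

Let $U=\sum_fu_f$. By Lemma 3, Fact 2 and $\Delta_t\ge0$, the expected increase of $U$ in round $t$ is
$$\kappa\sum_{J\in\mathbb A_t\text{ wide}}P_t(J)\Delta_t(J)\sum_{f:\,z_{f,t}\in J^+}u_f\ \le\ \frac{\kappa U}{m}\,\mathbb E_t[\xi_t].$$
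Therefore $(U/L)e^{-\kappa B/m}$ is a supermartingale. With probability at least $1-e^{-\Lambda}$, at all times,
$$\ln U\le\ln L+\frac{\kappa B}{m}+\Lambda\le\frac{\kappa B}{m}+2\Lambda.\tag{5}$$

Now fix $f$. Facts 1 and 2 give $\mathbb E_t[\xi_{f,t}^2]\le5h/m$. Since $1/(1+s)\le1-s+2s^2$ for $s\ge-1/2$,
$$\mathbb E_t\Big[\frac1{1+\kappa\xi_{f,t}}\Big]\le\exp\Big(-\kappa\,\mathbb E_t[\xi_{f,t}]+\frac{10\kappa^2h}{m}\Big).$$
So $u_f^{-1}\exp(\kappa B_f-10\kappa^2hn/m)$ is a supermartingale, where $n$ counts the rounds of the episode so far. Note that $\kappa^2hT/m=\Lambda$. With probability at least $1-e^{-\Lambda}$, at all times,
$$\kappa B_f\le\ln u_f+11\Lambda.\tag{6}$$
The lemma follows from (5), (6), $u_f\le U$ and $\Lambda/\kappa=\lambda T/m$. ∎

### C.2 Proof of Theorem 6

**The good event.** In every episode with $\lambda<1$, we require the conclusions of Lemmas 2 and 7. We also require that, at all times and for all $e$,
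$$|S-B|\le\lambda T,\qquad\sum_tI_{e,t}(r_t-p_ty_t)\le\sum_tI_{e,t}\,\mathbb E_t[r_t-p_ty_t]+2\lambda T.\tag{7}$$
These follow from the Azuma–Hoeffding inequality, because $\lambda T\ge\sqrt{2T\Lambda}$. There are at most $T$ such episodes, so the failure probability is at most $T(2M+L+4)e^{-\Lambda}\le\delta$. This event does not depend on $K$, $\epsilon$ or $C$.

**The regret of one episode.** We show that it is at most $64\lambda T$. This is immediate if $\lambda\ge1$, so assume $\lambda<1$. Then $1\le\Lambda\le\lambda T$. By Lemmas 2 and 3 and Fact 3,
$$\sum_tI_{e,t}\big(\pi_{e,t}D_t(\pi_{e,t})-r_t\big)\le\frac{4\Lambda}{\eta}+18\eta mhT+3\Lambda\le25\lambda T .$$

The stopping rule ensures $S\le16\lambda T+1\le17\lambda T$, so $B\le18\lambda T$ by (7). Lemma 3 gives $\mathbb E_t[r_t-p_ty_t]\le2\,\mathbb E_t[\xi_t]+\lambda$, and the right-hand side is nonnegative. Using (7) again,
$$\sum_tI_{e,t}(r_t-p_ty_t)\le2B+3\lambda T\le39\lambda T .$$
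Adding the two displays gives $64\lambda T$.

**The doubling stops.** Suppose the demand is $(K,\epsilon,C)$-explained by $f_1,\dots,f_K$. Let $\Psi$ denote the maximum in the theorem. We claim that step 5 never ends an episode with $\lambda T\ge\Psi$.

If $\lambda\ge1$, no cell is wide and $S$ stays at $0$. Assume $\lambda<1$. The condition $\lambda T\ge\Psi$ is equivalent to
$$m\ge2K,\qquad\lambda\ge\epsilon,\qquad hC/m\le\lambda T.$$

Consider an active wide cell $J=(x,x+w]$ whose window contains none of the points $z_{f_k,t}$. Since $w>\epsilon$, the curve $D'_t$ is constant on $[x,x+2w]$. Hence
$$\Delta_t(J)=\tfrac12\big(D_t''(x)-D_t''(x+2w)\big).$$
Summed over all cells of one level, the right-hand side telescopes to at most $D_t''(0)$. By Facts 1 and 2, such cells contribute at most $hD_t''(0)/m$ to $\mathbb E_t[\xi_t]$.

The contribution of every other active wide cell is nonnegative and is counted in some $B_{f_k}$. Lemma 7 now gives
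$$B\le\sum_{k=1}^KB_{f_k}+\frac{hC}{m}\le\frac{B+13\lambda T}{2}+\lambda T .$$
Thus $B\le15\lambda T$, and $S\le16\lambda T$ at all times by (7). This proves the claim.

**Summing over episodes.** The first episode has $\lambda T\le\Psi$, and $\lambda$ grows by a factor $\sqrt2$ between episodes. By the claim, every episode has $\lambda T\le\sqrt2\,\Psi$. Therefore
$$R(e)\le\frac{64\sqrt2\,\Psi}{1-2^{-1/2}}\le310\,\Psi.\qquad∎$$

### C.3 Proof of Corollary 8

Let the candidates be the constants $0,1/T,\dots,1$. The demand is then $(K,\epsilon+1/T,C)$-explained. For each price in $\{1/T,\dots,1\}$ and each interval of rounds, create an expert that announces this price and is awake on this interval.

Rounding a price down to the grid loses at most $1/T$ per round, and a price below $1/T$ earns at most $1/T$ per round. Since $M\le T^3$ and $L=T+1$, both $h$ and $\Lambda$ are $O(\ln(T/\delta))$. Theorem 6 gives the result. ∎

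### C.4 Proof of Corollary 9

Let $\Theta'\subseteq\Theta$ be a $(1/T)$-net of size at most $(3T)^d$. Each $\theta'\in\Theta'$ defines a candidate with valuation $\langle\theta',c_t\rangle$, so the demand is $(K,1/T,C)$-explained. Each $\theta'$ also defines an expert that is always awake and announces $\max\{\langle\theta',c_t\rangle-1/T,\ 1/T\}$.

Fix $\theta\in\Theta$ and a nearest $\theta'\in\Theta'$. Let $p=\langle\theta,c_t\rangle$ and $p'=\langle\theta',c_t\rangle-1/T$, so that $p-2/T\le p'\le p$. If $p'\ge1/T$, the expert sells whenever the policy does and earns at most $2/T$ less. Otherwise the policy earns at most $3/T$.

So the regret to $\theta$ exceeds the regret to this expert by at most $3$. Apply Theorem 6 with $\Lambda=O(d\ln T+\ln(1/\delta))$. ∎

## D PROOFS FOR SECTION 5

### D.1 Proof of Theorem 10

Let $x_0=0$ and $\gamma=\frac18\sqrt{m/T}$. The gap condition implies $\gamma\le1/16$. Define $F_0(0)=1$, $F_0(p)=1/(4x_i)$ for $p\in(x_{i-1},x_i]$, and $F_0(p)=0$ for $p>x_m$. For $j\ge1$, let
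$$F_j(p)=F_0(p)+\gamma\,\mathbb 1\{p\in(x_{j-1},x_j]\}.$$
For $j\ge2$ we have $\frac1{4x_{j-1}}-\frac1{4x_j}\ge\frac{x_j-x_{j-1}}4\ge\gamma$. So each $F_j$ is nonincreasing, and it equals $\Pr(v\ge p)$ for a distribution on $\{0,x_1,\dots,x_m\}$. Its mass outside $\{0,x_m\}$ is $F_j(x_1)-F_j(x_m)\le x_m-x_1+\gamma$. This proves the second part.

Let $\mathsf E_j$ denote expectation under $F_j$, and let $N_j$ count the prices posted in $(x_{j-1},x_j]$. Under $F_j$, the price $x_j$ is optimal and earns at least $1/4+\gamma/2$ in expectation. Prices outside $(x_{j-1},x_j]$ earn at most $1/4$. The expected regret is therefore at least $\frac\gamma2(T-\mathsf E_jN_j)$.

For $a\in[1/4,1/2]$, the divergence between Bernoulli distributions satisfies
$$\mathrm{kl}(a,a+\gamma)\le\frac{\gamma^2}{(a+\gamma)(1-a-\gamma)}\le6\gamma^2 .$$
The chain rule and Pinsker's inequality give $\mathsf E_jN_j\le\mathsf E_0N_j+T\gamma\sqrt{3\,\mathsf E_0N_j}$. Since $\sum_jN_j\le T$, Jensen's inequality yields
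$$\frac1m\sum_{j=1}^m\mathsf E_jN_j\le\frac Tm+T\gamma\sqrt{\frac{3T}{m}}\le\frac{3T}{4}.$$
The average regret is at least $\gamma T/8=\sqrt{mT}/64$. ∎

### D.2 Proof of Corollary 11

Let $n=T/d$ and $x_i=1/2+i\sqrt{m/n}$. The bound on $m$ ensures $x_m\le1$. Divide the rounds into $d$ blocks of length $n$. In block $b$, the context is the $b$-th standard basis vector. The valuations follow Theorem 10 with horizon $n$ and an independent uniform index $j_b$. The type is $\theta_t=(v_t,\dots,v_t)$, so there are $m+1$ possible types.

Earlier blocks are independent of $j_b$ and act only as internal randomness for the algorithm. Hence the expected regret to the policy $(x_{j_1},\dots,x_{j_d})$ is at least $d\sqrt{mn}/64=\sqrt{mdT}/64$. Some fixed choice of the indices attains this bound. By the second part of Theorem 10, the expected number of rounds with $v_t\notin\{0,x_m\}$ is at most $Tm\sqrt{m/n}=m^{3/2}\sqrt{dT}$. ∎

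### D.3 Proof of Corollary 12

The lower bound is Theorem 10. For the upper bound, let $\epsilon=\sqrt{(m+1)/T}$. By the choice of $m$, a maximal subset of $V$ with gaps at least $\epsilon$ has at most $m$ points. By maximality, every point of $V$ is within $\epsilon$ of this subset. Add the point $0$ and apply Corollary 8 with $K=m+1$ and $C=0$. ∎
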